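# Sample Reuse in Stochastic Trust-Region Methods with Gradient-Proportional Radius: When the Batch Must Grow with the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust-region method STRME of Wang and Yuan when one mini-batch supplies both the model gradient and the ratio test. The sample functions are uniformly smooth, their gradients have bounded variance, and the model Hessians are bounded. If the model Hessian is fixed before the batch is drawn and the subproblem is solved exactly with a fixed tie-breaking rule, then batches of size $O(\epsilon^{-2})$ give an $\epsilon$-stationary point in $O(\epsilon^{-2})$ expected iterations, independently of the dimension $n$. This is false if the model Hessian is the Hessian of the batch. We construct convex problems on which one Newton step writes its batch into the trial point as an error-correcting codeword. For small $\epsilon$ and $n/\log n\gtrsim\epsilon^{-2}$, every constant batch size below a fixed multiple of $n/\log n$ then needs $\exp(\Omega(\epsilon^{-2}))$ expected iterations. Batches of size $O(n+\epsilon^{-2})$ restore the polynomial bound.

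**Keywords:** trust-region methods, sample reuse, subsampled Newton methods, algorithmic stability, lower bounds

## 1 Introduction

Consider the expected risk problem
$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[f(x;\xi)],\tag{1.1}$$
where the sample functions $f(\cdot;\xi)$ are smooth and $n$ is large. A stochastic trust-region method uses samples twice in each iteration: to build a model, and to test the step that the model proposes. This paper asks when one batch can serve both purposes.

The standard theory keeps the two uses apart. The analyses of STORM [2, 6] and of stochastic line search [16] require the function estimates to be accurate conditionally on the model, which is arranged by drawing a new batch. Wang and Yuan [20] work under a condition of the same kind. Their method, STRME, adopts the radius $\delta_k=\mu_k\|g_k\|$ of Fan and Yuan [10], where $g_k$ is the model gradient. They state iteration bounds $O(\epsilon^{-2})$, $O(\epsilon^{-1})$ and $O(\log(1/\epsilon))$ for non-convex, convex and strongly convex problems. The cap $\mu_{\max}$ on $\mu_k$ must be small in terms of the problem constants, and the estimates use on the order of $\delta_k^{-4}$ samples.

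Their experiments go beyond this theory. For logistic regression they use subsampled Hessians, $\mu_{\max}=10^3$, and a new batch for the test. For a neural network they use first-order and L-SR1 models, and report that of three sampling schemes only the one with a single shared batch worked well [20, Section 4.3]. In both cases the batch size starts from $n+1$. With a shared batch, the trial point depends on the samples that judge it, so the test can be fooled by overfitting.

Later work has addressed parts of this issue. Common random numbers are used to reduce sample sizes in [13, 17]. Yang and Wang [21] analyze a first-order method with a shared sample under strong growth and a restriction on the step length. The closest result is due to Dzahini, Shashaani and Cartis [8], who give a STORM-type analysis with sample reuse for a derivative-free method in random subspaces. They control the error uniformly over the trust region by chaining. In the full space, a uniform estimate of this kind can cost on the order of $n$ samples. We show that whether the algorithm must pay this cost depends on where its model Hessian comes from.

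Our tools come from learning theory. Stability controls overfitting [3, 12], and it has been applied to strongly convex proximal subproblems in [19, 22]. The trust-region subproblem is non-convex, and its solution can be discontinuous in $g_k$, so it needs a different argument. In the other direction, Feldman [11] used codes and convex penalties to make empirical minimizers overfit. Further constructions treat many steps of gradient descent [1, 4]. We borrow the penalties of [11]. The new ingredient is that one Newton step, which is only a linear solve, computes the codeword.

We prove the following results.

1. For any fixed symmetric matrix and fixed radius, the exact trust-region step is stable on average when one of $b$ sampled gradients is replaced. The bound involves no dimension, spectral gap or moment, and it is sharp up to a factor $\log b$ (Theorem 2.1).
2. Under Assumption 1 below, STRME with a shared batch attains all three iteration orders above for any finite $\mu_{\max}$. With exact steps and model Hessians fixed in advance, the required batch sizes do not depend on $n$. In general, $O(n)$ further samples per iteration suffice (Theorems 3.2–3.4).
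3. With the Hessian of the batch, the dependence on $n$ is necessary up to a factor $\log n$, even for convex sample functions (Theorem 4.1). If the solver may return any global minimizer of the subproblem, the order $n$ is exact (Theorem 4.2). The exponential lower bounds concern constant batch sizes in sufficiently high dimension.

Section 2 describes the algorithm and the stability theorem. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb I\{\cdot\}$ for an indicator, and $f^*=\inf f$. Also $[N]=\{1,\dots,N\}$, $\mathbf e_i$ is a coordinate vector, and $\ell_b=1+\ln b$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a batch $S=(\xi_1,\dots,\xi_b)$, the subscript $S$ denotes an average, as in $f_S=b^{-1}\sum_i f(\cdot;\xi_i)$.

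## 2 A framework with shared samples

The following algorithm is STRME with the shared-batch scheme of [20, Section 4.3]. We omit the safeguard of [20] that redraws very small gradients.

**Algorithm 2.1 (STRME with a shared batch).** Choose $x_0$, $\gamma>1$, $\eta_1\in(0,1)$ and $0<\mu_0\le\mu_{\max}<\infty$. For $k=0,1,\dots$:

1. Choose $b_k$ and draw a new batch $S_k$ of $b_k$ independent samples.
2. Set $g_k=\nabla f_{S_k}(x_k)$ and $\delta_k=\mu_k\|g_k\|$. Choose a symmetric matrix $B_k$.
3. Compute $d_k$ with $\|d_k\|\le\delta_k$ and
$$\mathrm{Pred}_k:=-g_k^Td_k-\tfrac12d_k^TB_kd_k\ \ge\ \tfrac12\|g_k\|^2\min\{\mu_k,1/\|B_k\|\}.\tag{2.1}$$
4. Compute $\mathrm{Ared}_k=f_{S_k}(x_k)-f_{S_k}(x_k+d_k)$.
5. If $\mathrm{Ared}_k\ge\eta_1\mathrm{Pred}_k$, the iteration is *successful*: set $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\min\{\gamma\mu_k,\mu_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k/\gamma$.

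Condition (2.1) holds for any step that is at least as good as the Cauchy step. Let $\mathcal F_k$ contain all the information available before $S_k$ is drawn, including $x_k$, $\mu_k$ and $b_k$. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

### 2.1 Models and steps

**Assumption 1.** Each $f(\cdot;\xi)$ is $L$-smooth, $f^*>-\infty$, and $\|B_k\|\le L$ for all $k$. For all $x$,
$$\mathbb E\nabla f(x;\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le V.$$

**Definition 2.1.** The matrix $B_k$ is *predictable* if it is $\mathcal F_k$-measurable.

Examples are $B_k=0$, a quasi-Newton matrix formed from earlier iterations, and a Hessian computed on a separate batch.

Put $\lambda_B=\max\{0,-\lambda_{\min}(B)\}$. For $\delta>0$, a feasible $d$ minimizes $g^Td+\frac12d^TBd$ over $\|d\|\le\delta$ if and only if there is $\lambda\ge\lambda_B$ with
$$(B+\lambda I)d=-g,\qquad \lambda(\delta-\|d\|)=0\tag{2.2}$$
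(see [15]). The minimizer is unique unless $B+\lambda I$ is singular.

**Definition 2.2.** The *exact step* $d(B,g,\delta)$ is the global minimizer, with ties broken as follows. If $B+\lambda I$ is singular, take $d=-(B+\lambda I)^+g+\tau v$. Here $v$ is a unit null vector of $B+\lambda_BI$ determined by $B$ alone, and $\tau\ge0$ is the least value for which (2.2) holds. If $g=0$ and $\delta=0$, take $d=0$ and $\lambda=\lambda_B$.

### 2.2 Stability of the exact step

**Theorem 2.1.** Fix a symmetric matrix $B$ and a measurable function $\delta:\mathbb R^n\to[0,R]$ that is positive away from $0$. Let $g$ be the average of $b$ independent, identically distributed vectors. Let $g'$ be the same average with one vector replaced by an independent copy. Then
$$\mathbb E\|d(B,g,\delta(g))-d(B,g',\delta(g'))\|^2\le \frac{48R^2\ell_b}{\sqrt b}+4R\,\mathbb E|\delta(g)-\delta(g')|.$$

**Remark 2.1.** The order $b^{-1/2}$ cannot be improved. Take $n=1$, $B=0$, $\delta\equiv R$, and let $g$ be the average of an odd number of random signs. The step $-R\,\mathrm{sign}(g)$ changes by $2R$ with probability of order $b^{-1/2}$.

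## 3 Complexity of STRME with a shared batch

### 3.1 Theoretical properties

At iteration $k$, define the centered Taylor remainder
$$r(u;\xi)=\big[f(x_k+u;\xi)-f(x_k;\xi)-\nabla f(x_k;\xi)^Tu\big]-\big[f(x_k+u)-f(x_k)-\nabla f(x_k)^Tu\big].$$
For fixed $u$ it has mean zero, and $|r(u;\xi)|\le L\|u\|^2$. It is $2LR$-Lipschitz on the ball $\|u\|\le R$. With $\nu_k=g_k-\nabla f(x_k)$, we have
$$f(x_k+d_k)-f(x_k)=-\mathrm{Ared}_k-\nu_k^Td_k-r_{S_k}(d_k).\tag{3.1}$$
The variance bound controls $\nu_k$. The next lemma controls the last term.

**Lemma 3.1.** Under Assumption 1,
$$\mathbb E_k|r_{S_k}(d_k)|\le L\mu_{\max}^2\Big(\vartheta_k\|\nabla f(x_k)\|^2+\frac{4V}{b_k}\Big).$$
One can always take $\vartheta_k=C\sqrt{n/b_k}$, where $C$ is an absolute constant. If $B_k$ is predictable and $d_k$ is the exact step, one can take $\vartheta_k=120\,\ell_{b_k}^{1/2}b_k^{-1/4}$.

Sharing the batch also keeps $\mu_k$ away from zero on every sample path.

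**Lemma 3.2.** If the sample functions are $L$-smooth and $\|B_k\|\le L$ for all $k$, then for every sequence of batches
$$\mu_k\ge\underline\mu:=\min\{\mu_0,(1-\eta_1)/(2\gamma L)\}.$$

We use the potential of [20], up to normalization, but none of the theorems of that paper. Define
$$\Phi_k=f(x_k)-f^*+\omega\mu_k\|\nabla f(x_k)\|^2,$$
together with the constants
$$a=\frac{\eta_1\underline\mu}2,\quad \omega=\frac a{4\mu_{\max}(1+L\mu_{\max})^2},\quad c=\frac{\omega\underline\mu(1-1/\gamma)}2,\quad C_1=\frac{\mu_{\max}^2}{2a}+\frac a2+4L\mu_{\max}^2.$$
Since $\|\nabla f\|^2\le2L(f-f^*)$ and $2L\omega\mu_{\max}\le1$,
$$f(x_k)-f^*\le\Phi_k\le2(f(x_k)-f^*).\tag{3.2}$$

**Theorem 3.1.** Let Assumption 1 hold. There is a constant $b_*$, depending only on $\gamma$, $\eta_1$, $L\mu_0$ and $L\mu_{\max}$, with the following property. Suppose that at every iteration either

- (a) $B_k$ is predictable, $d_k$ is the exact step, and $b_k\ge b_*$; or
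- (b) $b_k\ge b_*n$.

Then
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-c\|\nabla f(x_k)\|^2+C_1V/b_k.\tag{3.3}$$

**Remark 3.1.** The matrices $B_k$ may be indefinite, and $L\mu_{\max}$ need not be small. The constants deteriorate polynomially as $L\mu_{\max}$ grows, and we have not optimized them.

### 3.2 Convergence rates for non-convex problems

Let $T_\epsilon=\inf\{k:\|\nabla f(x_k)\|\le\epsilon\}$.

**Theorem 3.2.** Suppose the conditions of Theorem 3.1 hold. If $b_k\ge2C_1V/(c\epsilon^2)$ for all $k$, then
$$\mathbb E T_\epsilon\le\frac{2\Phi_0}{c\epsilon^2}.$$
If instead $b_k\ge k+1$ for all $k$, then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{\Phi_0+C_1V(1+\ln K)}{cK}.$$

**Remark 3.2.** In case (a), the first bound gives $O(\epsilon^{-4})$ samples in expectation, independently of $n$. We do not claim that this order is optimal among all algorithms. The second bound supports the linear batch growth that [20] proposes on heuristic grounds.

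### 3.3 Convergence rates for convex problems

Let $T'_\epsilon=\inf\{k:f(x_k)-f^*\le\epsilon\}$.

**Theorem 3.3.** Suppose the conditions of Theorem 3.1 hold, $f$ is convex, and the set $\{f\le f(x_0)\}$ lies within distance $D$ of a minimizer $x^*$. If $b_k\ge2C_1VD^2/(c\epsilon^2)$ for all $k$, then
$$\mathbb ET'_\epsilon\le\frac{16D^2}{c\epsilon}.$$

The iterates are not assumed to remain in the level set.

### 3.4 Convergence rates for strongly convex problems

Here the batches grow geometrically, as in [5].

**Theorem 3.4.** Suppose the conditions of Theorem 3.1 hold and $f$ is $\sigma$-strongly convex. Let $q=1-c\sigma/2$ and $b_k=\lceil b_0q^{-k}\rceil$. Then
$$\mathbb E[f(x_k)-f^*]\le q^k\max\Big\{\Phi_0,\frac{2C_1V}{c\sigma b_0}\Big\}.$$

## 4 Lower bounds for subsampled Hessians

We now take $B_k=\nabla^2f_{S_k}(x_k)$ and $f=N^{-1}\sum_{i=1}^Nf_i$. In this section a batch may be drawn uniformly either with or without replacement. Let $A(S)\subseteq[N]$ be the set of indices that occur in $S$.

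### 4.1 A Newton step that encodes its batch

Given $j_1,\dots,j_m\in[N]$, associate with each $A\subseteq[N]$ the unit vector $w_A\in\mathbb R^m$ with entries
$$(w_A)_t=m^{-1/2}(-1)^{\#\{s\le t\,:\,j_s\in A\}}.\tag{4.1}$$
This is a version of the repeat-accumulate code [7].

**Lemma 4.1.** For $m=\lceil8N\ln(4N)\rceil$, the indices $j_t$ can be chosen so that $w_A^Tw_{A'}\le1/2$ whenever $A\ne A'$.

Each entry of $w_A$ is the previous entry times a sign that depends on one index. A least-squares problem can carry out this recursion.

**Lemma 4.2.** For every $\zeta>0$ there are convex, $\zeta$-smooth functions $q_1,\dots,q_N:\mathbb R^m\to[0,\infty)$, with $q_i(0)\le\zeta$ and $\|\nabla q_i\|\le\zeta$ everywhere, that have the following property. For every batch $S$ of size at most $N$, the function $q_S$ agrees on the ball $\|u\|\le2$ with a strictly convex quadratic whose minimizer $u_S$ satisfies $\|u_S-w_{A(S)}\|\le\zeta$.

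### 4.2 Cycling and exponential complexity

We give $f_i$ a convex penalty at every $w_A$ with $i\notin A$. The batch $S$ sees no penalty at $w_{A(S)}$, while every index outside it does. The test therefore accepts a step that increases $f$. The next batch sees the penalty and steps back, and the process repeats.

**Theorem 4.1.** Fix the parameters of Algorithm 2.1 and put $\epsilon_0=2/\mu_0$. There are positive constants $L,V,D,c_0$, depending only on $\gamma,\eta_1,\mu_0$, with the following property.

For every $N\ge2$ there are convex functions $f_1,\dots,f_N\in C^\infty(\mathbb R^n)$, with $n=1+N+\lceil8N\ln(4N)\rceil$, and a point $x_0$. They satisfy Assumption 1, and $\{f\le f(x_0)\}$ has diameter at most $D$. For Algorithm 2.1 with $B_k=\nabla^2f_{S_k}(x_k)$ and exact steps, the following hold.

1. Suppose $\underline b_k\le b_k\le N/2$ for $k<K$, where the $\underline b_k$ are deterministic. With probability at least $1-\sum_{k<K}e^{-\underline b_k/8}$, the first $K$ iterations are all successful full Newton steps, and $\|\nabla f(x_k)\|\ge2\epsilon_0$ for all $k\le K$.
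2. If $\epsilon_0N^{-1/2}\le\epsilon\le\epsilon_0$, then for every constant batch size $b\le N/2$,
$$\mathbb ET_\epsilon\ge\tfrac12\exp(c_0/\epsilon^2).$$

**Remark 4.1.** Here $N=\Theta(n/\log n)$. On the same problems, sampled with replacement, Theorem 3.2 gives $\mathbb ET_\epsilon=O(\epsilon^{-2})$ in two ways. One can take $b=\Theta(n+\epsilon^{-2})$, or one can take $b=\Theta(\epsilon^{-2})$ and compute the Hessian on a separate batch. Since $f-f^*\ge\|\nabla f\|^2/(2L)$, the bound in part 2 also holds for $T'_{\epsilon^2/(2L)}$.

**Remark 4.2.** Under the linear rule $b_k=b_0+t_0k$ with $t_0\ge1$, part 1 shows that with probability at least $1-9e^{-b_0/8}$ the method cycles until the batch size exceeds $N/2$. The failing combination, a subsampled Hessian together with a shared test, is not one that [20] runs.

If ties in the subproblem can be broken freely, the logarithm disappears. Thus the order $n$ in Theorem 3.1(b) is optimal.

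**Theorem 4.2.** Suppose that $d_k$ may be any global minimizer of the subproblem, chosen with knowledge of $S_k$. Then there is a choice for which the conclusions of Theorem 4.1 hold with $n=13N+1$. A full Newton step here means a solution of $B_kd=-g_k$.

**Remark 4.3.** The Hessians used for Theorem 4.1 are extremely ill-conditioned, but the cycle does not depend on this. For a given batch size $b\le N/2$ and sampling without replacement, part 1 also holds for a problem whose Hessians along the cycle have condition number $O(n^4)$. In that variant $f$ and all the $f_S$ are convex, although the individual $f_i$ need not be.

## 5 Conclusion

Under Assumption 1, STRME can use one batch for its model gradient and its ratio test at no cost in the dimension, provided the model Hessian is predictable and the step is exact. If the same batch also supplies the Hessian, the worst-case constant batch size needed for polynomial complexity depends on the dimension, with order between $n/\log n$ and $n$. We have not closed this logarithmic gap. We also do not know whether the dimension-free bound extends to truncated conjugate gradient steps.

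## 6 Appendix

### A: Proofs of the results in Sections 2 and 3

The auxiliary Lemmas 6.1–6.3 are stated and proved in part C.

**Proof of Theorem 2.1.** Let $Z_1,\dots,Z_b,Z_1',\dots,Z_b'$ be independent copies of the sampled vector. Let $g$ be the average of the $Z_i$, and let $g^i$ be that average with $Z_i$ replaced by $Z_i'$. Let $\Gamma_i$ be the quantity $\Gamma$ of Lemma 6.1 for the pair $(g,g^i)$. By that lemma, it suffices to show $\mathbb E\Gamma_1\le6R\ell_b/\sqrt b$.

Swap $Z_i$ and $Z_i'$ according to independent uniform signs $\chi_i$. This preserves the joint law. Conditionally on the vectors before swapping,
$$g=\bar g+\sum_i\chi_iy_i,\qquad g-g^i=2\chi_iy_i,\qquad y_i=\frac{Z_i-Z_i'}{2b},$$
where $\bar g$ and the $y_i$ are fixed.

Fix $\theta\in(0,1]$ and put $A_\lambda=(B+\lambda I)^{-1}$ for $\lambda>\lambda_B$. For every $y$, the norm $\|A_\lambda y\|$ is non-increasing in $\lambda$. Hence the intervals
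$$I_i=\{\lambda>\lambda_B:\|A_\lambda y_i\|>\theta R\}$$
are nested. They do not depend on the signs, so we may relabel them as $I_1\supseteq\dots\supseteq I_b$.

If $\Gamma_j>2\theta R$, then $\|A_\lambda g\|\le R$ for some $\lambda\in I_j$. For a fixed $\lambda\in I_j$, the vectors $A_\lambda y_i/R$ with $i\le j$ all have norm greater than $\theta$. Condition on the other signs and apply Lemma 6.2. The event $\{\|A_\lambda g\|\le R\}$ then has conditional probability at most $3/(\theta\sqrt j)$. These events increase with $\lambda$, so their union over $\lambda\in I_j$ obeys the same bound.

Summing over $j$, the expected number of indices with $\Gamma_i>2\theta R$ is at most $6\sqrt b/\theta$. In the original labelling the $\Gamma_i$ are identically distributed, so $\mathbb P(\Gamma_1>2\theta R)\le6/(\theta\sqrt b)$. Since $\Gamma_1\le2R$,
$$\mathbb E\Gamma_1\le2R\Big(\frac1{\sqrt b}+\int_{1/\sqrt b}^1\frac{6\,d\theta}{\theta\sqrt b}\Big)=\frac{2R(1+3\ln b)}{\sqrt b}\le\frac{6R\ell_b}{\sqrt b}.\qquad\square$$

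**Proof of Lemma 3.1.** Condition on $\mathcal F_k$, drop the index $k$, and put $s=\|\nabla f(x)\|$. We always have $|r_S(d)|\le L\mu^2\|g\|^2$. If $s^2\le V/b$, this gives $\mathbb E|r_S(d)|\le2L\mu^2V/b$, which suffices.

Assume $s^2>V/b$ and put $R=2\mu s$. On the event $\|g\|>2s$ we have $\|g\|\le2\|\nu\|$, so this event contributes at most $4L\mu^2V/b$. On its complement, $\|d\|\le R$.

For the general bound, Hoeffding's inequality shows that $r_S$ has sub-Gaussian increments on the ball of radius $R$ with respect to the metric $2LR\|u-u'\|/\sqrt b$. Also $r_S(0)=0$, and the ball has a $t$-net of size at most $(3R/t)^n$ for $t\le R$. Dudley's inequality [18, Section 8.1] bounds the expected supremum by an absolute constant times the entropy integral:
$$\mathbb E\sup_{\|u\|\le R}|r_S(u)|\le\frac{C'LR}{\sqrt b}\int_0^R\sqrt{n\ln(3R/t)}\,dt\le CL\mu^2s^2\sqrt{n/b}.$$

Now let $B$ be predictable and $d$ exact. Put $\delta(g)=\min\{\mu\|g\|,R\}$ and $U=d(B,g,\delta(g))$. Then $d=U$ when $\|g\|\le2s$. Moreover,
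$$\mathbb E|\delta(g)-\delta(g')|\le\mu\sqrt{2V}/b\le R/\sqrt{2b}.$$
By Theorem 2.1, the constant $\beta$ of Lemma 6.3 satisfies $\beta^2\le51R^2\ell_b/\sqrt b$. That lemma gives
$$\mathbb E|r_S(U)|\le(4\sqrt{51}+1)LR^2\ell_b^{1/2}b^{-1/4}\le120L\mu^2s^2\ell_b^{1/2}b^{-1/4}.\qquad\square$$

**Proof of Lemma 3.2.** Since $g_k$ is the exact gradient of $f_{S_k}$ at $x_k$,
$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le L\mu_k^2\|g_k\|^2.$$
If $\mu_k\le(1-\eta_1)/(2L)$, then by (2.1) the right side is at most $(1-\eta_1)\mathrm{Pred}_k$, and the iteration is successful. So $\mu_k$ is reduced only when it exceeds $(1-\eta_1)/(2L)$. $\square$

**Proof of Theorem 3.1.** Put $s=\|\nabla f(x_k)\|$. On a failed iteration,
$$\Phi_{k+1}-\Phi_k=-\omega\mu_k(1-1/\gamma)s^2\le-2cs^2.$$
On a successful iteration, (2.1) and Lemma 3.2 give $\mathrm{Ared}_k\ge a\|g_k\|^2$. By (3.1) and Young's inequality,
$$f(x_{k+1})-f(x_k)\le-\frac a2\|g_k\|^2+\frac{\mu_{\max}^2}{2a}\|\nu_k\|^2+|r_{S_k}(d_k)|.$$
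Also $\|\nabla f(x_{k+1})\|\le\|\nu_k\|+(1+L\mu_{\max})\|g_k\|$, so the choice of $\omega$ gives
$$\omega\mu_{k+1}\|\nabla f(x_{k+1})\|^2\le\frac a2\big(\|\nu_k\|^2+\|g_k\|^2\big).$$
Add these two inequalities and use $\omega\mu_k\ge2c$. For either outcome of the iteration,
$$\Phi_{k+1}-\Phi_k\le-2cs^2+\Big(\frac{\mu_{\max}^2}{2a}+\frac a2\Big)\|\nu_k\|^2+|r_{S_k}(d_k)|.$$
Choose $b_*$ so that $\vartheta_k\le c/(L\mu_{\max}^2)$ in both cases (a) and (b). This ratio depends only on the four stated quantities. Lemma 3.1 and $\mathbb E_k\|\nu_k\|^2\le V/b_k$ now give (3.3). $\square$

**Proof of Theorem 3.2.** Under the first condition, (3.3) gives $\mathbb E_k\Phi_{k+1}\le\Phi_k-c\epsilon^2/2$ on $\{k<T_\epsilon\}$. Since $\Phi_k\ge0$, summation yields $(c\epsilon^2/2)\,\mathbb E\min\{K,T_\epsilon\}\le\Phi_0$. Let $K\to\infty$. For the second statement, take expectations in (3.3) and sum over $k<K$. $\square$

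**Proof of Theorem 3.3.** Put $\Delta=f(x_0)-f^*$. We may assume $\epsilon<\Delta$. For every $x$,
$$\|\nabla f(x)\|\ge\min\{f(x)-f^*,\Delta\}/D.$$
Inside the level set this follows from convexity. Outside it, let $\bar x$ be the point of the segment $[x^*,x]$ with $f(\bar x)=f(x_0)$. Then
$$\|\nabla f(x)\|\ge\frac{f(x)-f^*}{\|x-x^*\|}\ge\frac{\Delta}{\|\bar x-x^*\|}\ge\frac\Delta D.$$

For $k<T'_\epsilon$ we therefore have $\|\nabla f(x_k)\|\ge\epsilon/D$ and $\Phi_k>\epsilon$. By (3.2) and (3.3),
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac c2\|\nabla f(x_k)\|^2\le\Phi_k-\theta(\Phi_k),\qquad\theta(t)=\frac c{8D^2}\min\{\max\{t,\epsilon\},\Delta\}^2.$$
The function $\Psi(t)=\int_0^t ds/\theta(s)$ is increasing and concave. Its tangent inequality at $\Phi_k$ gives $\mathbb E_k\Psi(\Phi_{k+1})\le\Psi(\Phi_k)-1$ for $k<T'_\epsilon$. Summing as before,
$$\mathbb ET'_\epsilon\le\Psi(\Phi_0)\le\Psi(2\Delta)=\frac{16D^2}{c\epsilon}.\qquad\square$$

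**Proof of Theorem 3.4.** We have $c\sigma\le cL<1$ and $\|\nabla f(x_k)\|^2\ge2\sigma(f(x_k)-f^*)\ge\sigma\Phi_k$. Hence
$$\mathbb E\Phi_{k+1}\le(1-c\sigma)\mathbb E\Phi_k+C_1Vq^k/b_0.$$
The stated bound holds for $\mathbb E\Phi_k$ by induction, and (3.2) completes the proof. $\square$

### B: Proofs of the results in Section 4

**Proof of Lemma 4.1.** Draw $j_1,\dots,j_{m+1}$ independently and uniformly. Fix a nonempty $E\subseteq[N]$ and put $p=|E|/N$. The sequence $\chi_t=(-1)^{\#\{s\le t:j_s\in E\}}$ changes sign independently with probability $p$ at each step. If $E$ is the symmetric difference of $A$ and $A'$, then $w_A^Tw_{A'}=m^{-1}\sum_{t\le m}\chi_t$. Define
$$W_t=\frac{3+\chi_t}2\exp\Big(\frac{3p}4\sum_{s=1}^{t-1}\big(\chi_s-\tfrac12\big)\Big).$$
The conditional mean of $W_{t+1}/W_t$ is $e^{3p/8}(1-p/2)$ if $\chi_t=1$, and $e^{-9p/8}(1+p)$ if $\chi_t=-1$. Both are at most $e^{-p/8}$. Since $W_1\le2$,
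$$\mathbb P\Big(\sum_{t\le m}\chi_t>\frac m2\Big)\le\mathbb EW_{m+1}\le2e^{-mp/8}\le2(4N)^{-|E|}.$$
The sum over nonempty $E$ is at most $2\sum_{l\ge1}4^{-l}<1$. $\square$

**Proof of Lemma 4.2.** Let $H$ be the Huber function with $H(0)=0$ and $H'(t)=\max\{-4,\min\{t,4\}\}$. Set $u_0=m^{-1/2}$, a constant. For $\varsigma>0$ define
$$q_i(u)=\sum_{t=1}^m\varsigma^{2t}\Big[\varsigma H(u_t-u_{t-1})+\mathbb I\{j_t=i\}H(u_t+u_{t-1})\Big].$$
These functions are convex and nonnegative. The three bounds by $\zeta$ hold when $\varsigma$ is small.

Let $p_t$ be the fraction of the entries of $S$ that equal $j_t$. On $\|u\|\le2$,
$$q_S(u)=\frac12\sum_{t=1}^m\varsigma^{2t}\big[\varsigma(u_t-u_{t-1})^2+p_t(u_t+u_{t-1})^2\big].$$
This quadratic is strictly convex. Its $t$-th stationarity equation, divided by $\varsigma^{2t}(p_t+\varsigma)$, is
$$u_t+\frac{p_t-\varsigma}{p_t+\varsigma}u_{t-1}+\frac{\varsigma^2}{p_t+\varsigma}\big[(p_{t+1}+\varsigma)u_t+(p_{t+1}-\varsigma)u_{t+1}\big]=0,$$
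where the last term is absent for $t=m$.

As $\varsigma\to0$, the equation converges to $u_t=u_{t-1}$ if $p_t=0$, and to $u_t=-u_{t-1}$ if $p_t>0$. The limit system is nonsingular and has the solution $w_{A(S)}$. Hence $u_S\to w_{A(S)}$. There are finitely many batches of size at most $N$, so one value of $\varsigma$ works for all of them. $\square$

**Proof of Theorem 4.1.** Multiplying all $f_i$ by a constant, and dividing $\mu_0$ and $\mu_{\max}$ by it, leaves the iterates unchanged. So we may assume $\mu_0=2$ and $\epsilon_0=1$. Put
$$M=\frac{432}{1-\eta_1},\qquad r_0=\frac23-\frac1{3(M+1)}.$$
Let $\zeta\le1/(3(M+1))$ be a small positive number. All constants in $O(\zeta)$ below depend only on $M$, so $\zeta$ can be fixed in terms of $\eta_1$ alone.

*Step 1: the functions.* Write $x=(z,u,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^N$, and use the code of Lemma 4.1.

Let $h$ have the continuous derivative that equals $z-1$ for $z\le-3/4$, equals $-7/4$ on $[-3/4,3/4]$, is affine on $[3/4,7/8]$, and equals $z+1$ for $z\ge7/8$. Then $h$ is convex and $29$-smooth, and $h(-1)-h(1)=91/32$. Newton's method for $h$ exchanges $-1$ and $1$.

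Let
$$\varphi(u)=\int_0^{\|u\|}\min\{t,4(t-2/3)_+\}\,dt.$$
This function is convex and $4$-smooth. It vanishes for $\|u\|\le2/3$ and equals $\frac12\|u\|^2-\frac8{27}$ for $\|u\|\ge8/9$. On the unit sphere its value is $11/54$.

Let $\psi_i(u)=\frac12\operatorname{dist}(u,\mathcal C_i)^2$, where
$$\mathcal C_i=\{u:\|u\|\le2,\ \ w_A^Tu\le2/3\ \text{ for all }A\not\ni i\}.$$
This function is convex and $1$-smooth, and it vanishes for $\|u\|\le2/3$. For $\|u-w_A\|\le1/9$,
$$\psi_i(u)=\tfrac12\,\mathbb I\{i\notin A\}\,(w_A^Tu-2/3)^2.\tag{6.1}$$
To see this, suppose first that $i\in A$. Every $A'\not\ni i$ differs from $A$, so $w_{A'}^Tu\le1/2+1/9<2/3$ and $u\in\mathcal C_i$. Suppose next that $i\notin A$. The projection of $u$ onto the half-space defined by $w_A$ is $\frac23w_A+u^\perp$, with $\|u^\perp\|\le1/9$. Its inner product with any other codeword is at most $1/3+1/9$, so it lies in $\mathcal C_i$. This proves (6.1).

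With $q_i$ from Lemma 4.2, put
$$\tilde f_i(z,u)=h(z)+\varphi(u)+M\psi_i(u)+q_i(u).$$
Let $\hat f_i$ be the convolution of $\tilde f_i$ with a fixed even $C^\infty$ probability density supported in the ball of radius $\zeta$. Define
$$f_i(x)=\hat f_i(z,u)+\tfrac12\|y-\mathbf e_i\|^2,\qquad x_0=(-1,0,\mathbf e_1).$$

Each $f_i$ is convex, infinitely differentiable, and $L$-smooth with $L=M+5$. We have $0\le\hat f_i-\tilde f_i\le L\zeta^2/2$. If $\tilde f_i$ is quadratic on the $\zeta$-ball around a point, then $\hat f_i$ and $\tilde f_i$ have the same gradient and Hessian at that point.

The vector $\nabla\psi_i-\nabla\psi_j$ is a difference of projections onto subsets of the ball of radius $2$. Hence $\|\nabla f_i-\nabla f_j\|\le4M+4$, and we may take $V=(4M+4)^2$. Finally,
$$f(x)\ge h(z)+\varphi(u)+\tfrac12(\|y\|-1)_+^2,\qquad f(x_0)\le h(-1)+1+O(\zeta).$$
So the diameter of the level set is bounded independently of $N$.

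*Step 2: the outward step.* Call $x$ *inner* if $z=-1$ and $\|u\|\le r_0$. Call it *outer with set $A$* if $z=1$, $\|u-w_A\|\le\zeta$ and $|A|\le N/2$. At such points, every $\tilde f_i$ is quadratic on the surrounding $\zeta$-ball, every batch Hessian is positive definite and block diagonal, and $|\partial_zf|=2$.

Write $g_y$ for the $y$-block of the batch gradient. The Newton step in this block is $-g_y$, and it contributes $G=\frac12\|g_y\|^2$ to both Pred and Ared.

Let $x$ be inner, and let $S$ have size at most $N/2$. The Newton step is $(2,\,u_S-u,\,-g_y)$. It leads to an outer point with set $A(S)$. By (6.1), $\psi_i(u_S)=0$ for every $i$ in $S$. Therefore
$$\mathrm{Pred}=2+G+O(\zeta),\qquad\mathrm{Ared}=\frac{91}{32}-\frac{11}{54}+G+O(\zeta).$$
Since $91/32-11/54>2.6$, this step passes the test.

*Step 3: the inward step.* Let $x$ be outer with set $A$. Let $p$ be the fraction of the entries of the new batch that lie outside $A$, and put $\kappa=Mp$. By (6.1), the $u$-blocks of the gradient and Hessian are
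$$(1+\kappa/3)w_A+O(\zeta)\qquad\text{and}\qquad I+\kappa w_Aw_A^T+O(\zeta).$$
The Newton step leads to $z=-1$ and
$$u^+=\frac{2\kappa}{3(1+\kappa)}w_A+O(\zeta).$$
Since $\kappa\le M$, we have $\|u^+\|\le\frac23-\frac2{3(M+1)}+O(\zeta)\le r_0$. The new point is therefore inner. Moreover,
$$\mathrm{Pred}=2+\frac{(3+\kappa)^2}{18(1+\kappa)}+G+O(\zeta)\le\frac\kappa{18}+\frac52+G+O(\zeta),$$
$$\mathrm{Ared}=\frac\kappa{18}+\frac{11}{54}-\frac{91}{32}+G+O(\zeta).$$
If $p\ge1/4$, then $(1-\eta_1)\kappa/18\ge6$, and
$$\mathrm{Ared}-\eta_1\mathrm{Pred}\ge6-2.65-2.5-O(\zeta)>0.$$

*Step 4: proof of part 1.* In Steps 2 and 3 the $u$-block of the Newton step $d$ has norm at most $2$. Hence
$$\|d\|^2\le8+\|g_y\|^2\le2\|g\|^2.$$
As long as all earlier iterations were successful, $\mu_k\ge2$. The Newton step is then inside the trust region and is the exact step.

The point $x_0$ is inner. So the iterates alternate between inner and outer points, and all iterations succeed, until an outer point meets a batch with $p<1/4$. Given $\mathcal F_k$, the mean of $p$ is $1-|A|/N\ge1/2$. Hoeffding's inequality $\mathbb P(p\le\mathbb Ep-t)\le e^{-2b_kt^2}$ holds with and without replacement [14]. It bounds the conditional probability of $p<1/4$ by $e^{-b_k/8}$. A union bound proves part 1.

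*Step 5: proof of part 2.* At every point, $B_k\succeq0$, and its $y$-block is the identity and decouples from the rest. If the multiplier $\lambda$ in (2.2) is positive, then
$$\lambda\|d_k\|^2\le-g_k^Td_k\le\|g_k\|\|d_k\|,\qquad\|d_k\|=\mu_k\|g_k\|.$$
Thus $\lambda\le1/\underline\mu$ by Lemma 3.2. An accepted step replaces $y$ by $(1-t)y+t\,\mathbf e_{S_k}$, where
$$t=\frac1{1+\lambda}\ge t_*:=\frac{\underline\mu}{1+\underline\mu}.$$
The probability vector $\mathbf e_{S_k}$ has at most $b$ nonzero entries. So $y_k$ stays in the probability simplex and $\|y_k\|^2\ge t_*^2/b$ for all $k$. Consequently,
$$\|\nabla f(x_k)\|^2\ge\|y_k\|^2-1/N\ge t_*^2/b-\epsilon^2.$$

If $b<t_*^2/(2\epsilon^2)$, this gives $T_\epsilon=\infty$. Otherwise, part 1 gives $\mathbb P(T_\epsilon>K)\ge1-Ke^{-b/8}$ for all $K\ge0$. Summing over $K$,
$$\mathbb ET_\epsilon\ge\tfrac12e^{b/8}\ge\tfrac12\exp\big(t_*^2/(16\epsilon^2)\big).\qquad\square$$

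**Proof of Theorem 4.2.** Take $m=12N$, and choose the $w_A$ independently and uniformly in $\{\pm m^{-1/2}\}^m$. For $A\ne A'$, Hoeffding's inequality gives $\mathbb P(w_A^Tw_{A'}>1/2)\le e^{-m/8}$. Since $4^Ne^{-3N/2}<1$, some choice satisfies the conclusion of Lemma 4.1.

Repeat the preceding proof with these vectors and with $q_i=0$. At an inner point the model does not depend on $u$. Hence $(2,\,w_{A(S)}-u,\,-g_y)$ solves the Newton equation and is a global minimizer of the subproblem. Let the solver return it. The remaining steps are unchanged. $\square$

**Proof of Remark 4.3.** Put $\varsigma=\zeta/(16bm)$ and use
$$q_i(u)=\varsigma\sum_{t=1}^m\Big[\big(1-b\,\mathbb I\{j_t=i\}\big)H(u_t-u_{t-1})+b\,\mathbb I\{j_t=i\}H(u_t+u_{t-1})\Big].$$
These functions satisfy the three bounds by $\zeta$ in Lemma 4.2. For a batch of $b$ distinct indices,
$$q_S(u)=\varsigma\sum_tH(u_t\pm u_{t-1}),$$
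with the plus sign exactly when $j_t\in A(S)$. Thus $q_S$ is convex and nonnegative, and it is minimized exactly at $w_{A(S)}$.

On $\|u\|\le2$ its Hessian is $\varsigma J^TJ$, where $J$ is lower bidiagonal with entries $\pm1$. Since $\|J^{-1}\|\le m$, the batch Hessians along the cycle have condition number $O(bm^3)=O(n^4)$. The function $f$ is the average of the $f_S$, so it is convex and has the same level-set bound. Steps 2–4 apply without change. $\square$

### C: Related lemmas

**Lemma 6.1.** Let $u=d(B,g,\delta)$ and $u'=d(B,g',\delta')$, with $\delta,\delta'\le R$. Put $A_t=(B+tI)^{-1}$ and
$$\Gamma=\sup\big\{\|A_t(g-g')\|:\ t>\lambda_B,\ \|A_tg\|\le R,\ \|A_tg'\|\le R\big\}.$$
Then $\Gamma\le2R$ and $\|u-u'\|^2\le8R\Gamma+4R|\delta-\delta'|$.

*Proof.* The first claim is the triangle inequality. By symmetry, we may assume that the multipliers satisfy $\lambda\le\lambda'$.

For $t>\lambda'$ we have $A_tg=-A_t(B+\lambda I)u$ and $0\preceq A_t(B+\lambda I)\preceq I$. Thus $\|A_tg\|\le R$, and likewise $\|A_tg'\|\le R$. Let $Q$ and $Q'$ be the limits of $A_t(B+\lambda I)$ and $A_t(B+\lambda'I)$ as $t\downarrow\lambda'$. Then $p=Qu$ and $p'=Q'u'$ have norm at most $R$, and $\|p-p'\|\le\Gamma$.

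Suppose $B+\lambda'I$ is nonsingular, so that $p'=u'$. If $\lambda=\lambda'$, then $p=u$ and the claim follows. Otherwise $\lambda'>0$, so $\|u'\|=\delta'$ and $\|p\|\ge\delta'-\Gamma$. Since $0\preceq Q\preceq I$, we have $(I-Q)^2\preceq I-Q^2$, and hence
$$\|u-p\|^2\le\|u\|^2-\|p\|^2\le2R(|\delta-\delta'|+\Gamma).$$
Now use $\|u-u'\|^2\le2\|u-p\|^2+2\Gamma^2$ and $\Gamma\le2R$.

Suppose $B+\lambda'I$ is singular. Then $\lambda=\lambda'=\lambda_B$, $u=p+\tau v$ and $u'=p'+\tau'v$, where $v$ is orthogonal to $p$ and $p'$. If $\lambda_B=0$, then $\tau=\tau'=0$. Otherwise $\tau^2=\delta^2-\|p\|^2$, and similarly for $\tau'$. In both cases
$$(\tau-\tau')^2\le|\tau^2-\tau'^2|\le2R(|\delta-\delta'|+\Gamma).$$
Since $\|u-u'\|^2\le\Gamma^2+(\tau-\tau')^2$, the claim follows. $\square$

The next lemma is a Littlewood–Offord type estimate. We include its proof, by the classical characteristic function method [9], to show that the constant does not depend on the dimension.

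**Lemma 6.2.** Let $\theta\in(0,1]$, and let $v_0,v_1,\dots,v_j\in\mathbb R^n$ with $\|v_i\|\ge\theta$ for $i\ge1$. For independent uniform signs $\chi_i$,
$$\mathbb P\Big(\Big\|v_0+\sum_{i=1}^j\chi_iv_i\Big\|\le1\Big)\le\frac3{\theta\sqrt j}.$$

*Proof.* For a standard Gaussian vector $W$,
$$\mathbb I\{\|y\|\le1\}\le\sqrt e\,e^{-\|y\|^2/2}=\sqrt e\,\mathbb E\cos(W^Ty).$$
Average over the signs and apply Hölder's inequality. The probability is at most
$$\sqrt e\,\mathbb E\prod_{i=1}^j|\cos(W^Tv_i)|\le\sqrt e\,\max_{i\ge1}\mathbb E|\cos(W^Tv_i)|^j.$$
The density of $W^Tv_i$ is unimodal and at most $1/(\theta\sqrt{2\pi})$. Its reduction modulo $\pi$ therefore has density at most $1/(\theta\sqrt{2\pi})+1/\pi$. Also $\int_{-\pi/2}^{\pi/2}\cos^jt\,dt\le\sqrt{2\pi/j}$. The probability is thus at most $\sqrt e\,(1/\theta+\sqrt{2/\pi})/\sqrt j\le3/(\theta\sqrt j)$. $\square$

The last lemma is a mean-square form of the second-moment stability bound in [12].

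**Lemma 6.3.** Let $U$ be a symmetric function of the batch $S=(\xi_1,\dots,\xi_b)$, with $\|U\|\le R$. Let $U^i$ be its value when $\xi_i$ is replaced by an independent copy, and put $\beta^2=\mathbb E\|U-U^1\|^2$. Then
$$\mathbb E|r_S(U)|\le4LR\beta+LR^2/\sqrt b.$$

*Proof.* Put $Y_i=r(U^i;\xi_i)$. The Lipschitz bound on $r$ gives $\mathbb E|r_S(U)-b^{-1}\sum_iY_i|\le2LR\beta$.

For $i\ne j$, let $U^{ij}$ be the value of $U$ after both replacements, and put $Y_{ij}=r(U^{ij};\xi_i)$. Both $Y_i$ and $Y_{ij}$ have mean zero when we integrate over $\xi_i$ alone, and $Y_{ij}$ does not involve $\xi_j$. Hence $\mathbb EY_iY_{ji}=\mathbb EY_{ij}Y_j=\mathbb EY_{ij}Y_{ji}=0$, and
$$\mathbb EY_iY_j=\mathbb E(Y_i-Y_{ij})(Y_j-Y_{ji})\le4L^2R^2\beta^2.$$
Since $|Y_i|\le LR^2$, we get $\mathbb E(b^{-1}\sum_iY_i)^2\le L^2R^4/b+4L^2R^2\beta^2$. Taking square roots completes the proof. $\square$
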